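# Exact Equilibrium Thresholds for Performative Prediction Games on Multiplex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines exactly when multi-agent performative prediction (Multi-PP) games on a multiplex network are guaranteed to have an equilibrium. Wang, Yau and Wai (2023) gave sufficient conditions for a unique performative stable equilibrium (PSE) and a unique Nash equilibrium (NE). Under the same assumptions, we give conditions that are necessary and sufficient for these guarantees, for every pair of networks and all heterogeneous parameters. First, existence of the PSE, its uniqueness, and convergence of repeated risk minimization are each guaranteed if and only if a nonlinear Perron root is below one. This root is also the exact worst-case convergence rate. Second, throughout this range we find the optimal rate per deployment among deterministic methods, and we prove an $\mathcal O(1/t)$ rate for stochastic gradient play. Third, we obtain the exact threshold for the NE. Case studies show that the PSE threshold can exceed both the original condition and the recent spectral-radius condition by a factor polynomial in the number of agents.

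## 1. Introduction

A prediction model is *performative* if deploying it changes the data on which it is later evaluated (Perdomo et al., 2020). When several agents learn at once, this feedback travels along a network. Wang et al. (2023) model it with two graphs. Agents pull their models together along an *agent network* $\mathcal G^{\mathtt A}$, and populations respond to nearby models along a *population network* $\mathcal G^{\mathtt P}$.

Their main theorem states that if a sum of two norms, one for each graph, is below one, then the game has a unique PSE and repeated risk minimization (RRM) converges to it. They obtain necessary conditions only for a particular quadratic game. More recently, Mahrous & Di Pietro (2026) proved convergence of RRM when a matrix of pairwise sensitivities has spectral radius below one. Under the Wasserstein assumption of Wang et al., neither test implies the other, and both can be far from necessary. On a star with $n$ agents, both tolerate sensitivity of order $n^{-1/2}$, whereas we show that the true threshold has order $n^{-1/4}$.

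We therefore ask: *for which networks and parameters do the standard assumptions guarantee an equilibrium, and how quickly can it be reached?* Our contributions are as follows.

- We give the exact condition for the PSE and the exact worst-case rate of RRM (Theorem 3.3). Whenever the condition fails, we construct games on the *given* networks, with the *given* constants, that have no PSE or infinitely many.
- We determine the best rate per deployment that any deterministic method can achieve in high dimension (Theorem 3.4). We also show that the stochastic algorithm of Wang et al. converges on the whole stable range (Theorem 3.6).
- We give the exact condition for the NE (Theorem 3.8). For $n$ identical non-cooperating agents on a complete population network, it replaces the factors $2\sqrt n$ of Narang et al. (2022) and $\sqrt n+1$ of Wang et al. by the optimal $\sqrt{n+3}$.
- We show that cooperation affects the two equilibria differently (Proposition 4.2). For strongly convex losses, the PSE threshold has a positive lower bound that is independent of the agent network and of the cooperation strength. The NE guarantee can be lost at every positive sensitivity.

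**Related Works:** Perdomo et al. (2020) found the single-agent stability threshold, and Miller et al. (2021) the threshold for convexity of the performative risk. Narang et al. (2022) and Yan & Cao (2024) give sufficient conditions for games. Li et al. (2022) give a tight condition for agents that enforce consensus and face separate populations. Mahrous & Di Pietro (2026) complement their spectral test with a learning lower bound for a rank-one family. Beyond the contractive regime, Anagnostides et al. (2026) prove hardness results and Farina & Perdomo (2026) obtain stable *mixtures*. We consider pure equilibria.

Several of our tools are established. Comparison with a monotone gain map is the small-gain method (Dashkovskiy et al., 2010), and our root is a Collatz–Wielandt number (Lemmens & Nussbaum, 2012). Weighted monotonicity of games goes back to Rosen (1965); see Parise & Ozdaglar (2019) for networks. Exactness of diagonal scaling has a counterpart for positive linear systems (Colombino & Smith, 2016). Our deployment lower bound uses the resisting oracle of Nemirovski & Yudin (1983). Related chain constructions appear in Park & Ryu (2022) for contractions and Khorsandi et al. (2024) for a single performative learner.

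## 2. Problem Setup

We use the model of Wang et al. (2023). There are $n\ge2$ agents. The graphs $\mathcal G^{\mathtt A}$ and $\mathcal G^{\mathtt P}$ have adjacency matrices $A,P\in\mathbb R_+^{n\times n}$, whose $(i,j)$ entries weigh the influence of $j$ on $i$. The matrix $A$ is row stochastic with zero diagonal. Given the other blocks of $\theta=(\theta_1,\dots,\theta_n)$, agent $i$ chooses $\theta_i\in\mathbb R^p$ to minimize

$$
F_i(\theta)=R_i(\theta_i,\theta)+\frac{\rho_i}{2}\sum_jA_{ij}\|\theta_i-\theta_j\|^2,\qquad R_i(a,\delta):=\mathbb E_{Z\sim\mathcal D_i(\delta)}[\ell_i(a;Z)].\tag{1}
$$

Here $\rho_i\ge0$ is the cooperation strength and $\|\cdot\|$ is the Euclidean norm. As usual, expectations are assumed finite and differentiable in $a$ under the integral sign.

**Assumption 2.1.** For constants $0\le\mu_i\le L_i$ with $L_i>0$, each $\ell_i(\cdot;Z)$ is $C^1$ and $\mu_i$-strongly convex, and
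$$\|\nabla\ell_i(a;Z)-\nabla\ell_i(a';Z')\|\le L_i(\|a-a'\|+\|Z-Z'\|).$$

**Assumption 2.2.** For constants $\varepsilon_i\ge0$,
$$W_1(\mathcal D_i(\theta),\mathcal D_i(\delta))\le\varepsilon_i\Big(\sum_jP_{ij}\|\theta_j-\delta_j\|^2\Big)^{1/2}.$$

Put $g_i=L_i\varepsilon_i$ and $\tau_i=\mu_i+\rho_i$, and assume $\tau_i>0$. For fixed parameters $(A,P,\mu,L,\varepsilon,\rho)$, let $\mathcal C$ be the class of all games satisfying both assumptions, with any dimension $p$ and any Euclidean sample spaces. The condition of Wang et al. (2023, Theorem 3.3) is

$$
\Big(\max_j\sum_i\frac{P_{ij}g_i^2}{\tau_i^2}\Big)^{1/2}+\big\|\mathrm{Diag}(\rho/\tau)A\big\|_2<1.\tag{2}
$$

We write $|\theta|=(\|\theta_i\|)_{i=1}^n$ and $\|\theta\|_w^2=\sum_iw_i\|\theta_i\|^2$. Vector inequalities are entrywise, $e_i$ is a standard basis vector, and $\chi(\cdot)$ is the spectral radius. The two networks enter our results through

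$$
K=\mathrm{Diag}(\tau)-\mathrm{Diag}(\rho)A,\qquad S_i(x)=g_i\Big(\sum_jP_{ij}x_j^2\Big)^{1/2}\quad(x\in\mathbb R^n_+).\tag{3}
$$

The parameters are *homogeneous* if $\mu_i=\mu>0$, $g_i=g>0$ and $\rho_i=\rho$ for all $i$. In that case $\eta=g/\mu$ denotes the normalized sensitivity.

**Example 2.3.** A head office is linked to $n-1\ge2$ branches in both networks, with homogeneous parameters. Let $A$ be the random-walk matrix of this star, and let $P$ be its adjacency matrix plus the identity. Since $\|A\|_2=\sqrt{n-1}$, condition (2) fails at *every* sensitivity once $\rho\ge\mu/(\sqrt{n-1}-1)$. We will see that $\eta<n^{-1/2}$ guarantees a unique PSE for all $\rho$.

## 3. Equilibria of the Multi-PP Game

We study the two solution concepts used by Narang et al. (2022) and Wang et al. (2023).

**Definition 3.1.** A profile $\theta$ is a PSE if every $\theta_i$ minimizes $a\mapsto R_i(a,\theta)+\frac{\rho_i}2\sum_jA_{ij}\|a-\theta_j\|^2$.

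**Definition 3.2.** A profile $\theta$ is an NE if every $\theta_i$ minimizes $F_i$ with the other blocks held fixed.

Necessity below always refers to a guarantee for the whole class. An individual game may have an equilibrium beyond the threshold.

### 3.1. Performative Stable Equilibrium (PSE)

The PSEs are the fixed points of the RRM iteration

$$
\theta_i^{t+1}=\mathcal T_i(\theta^t):=\arg\min_a\Big\{R_i(a,\theta^t)+\frac{\rho_i}2\sum_jA_{ij}\|a-\theta_j^t\|^2\Big\}.\tag{4}
$$

Define a map $\Phi:\mathbb R^n_+\to\mathbb R^n_+$ and its Perron root by

$$
\Phi_i(x)=\frac{\rho_i(Ax)_i+S_i(x)}{\tau_i},\tag{5}
$$

$$
r=r(\Phi):=\max\{\lambda\ge0:\ \Phi(x)\ge\lambda x\text{ for some }x\in\mathbb R^n_+\setminus\{0\}\}.\tag{6}
$$

**Theorem 3.3.** *For every choice of parameters, the following are equivalent:*

*(a) $r<1$;*

*(b) every game in $\mathcal C$ has a PSE;*

*(c) every game in $\mathcal C$ has at most one PSE;*

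*(d) in every game in $\mathcal C$, RRM converges from every initial point.*

*Moreover, for each $\lambda>r$ there is $w>0$, depending only on $\lambda$ and the parameters, such that every game in $\mathcal C$ satisfies*

$$
\|\mathcal T(\theta)-\mathcal T(\delta)\|_w\le\lambda\|\theta-\delta\|_w\quad\text{for all }\theta,\delta.\tag{7}
$$

*The rate $r$ is attained: some game in $\mathcal C$ has $0$ as a PSE and an RRM trajectory $\theta^t=r^t\theta^0$ with $\theta^0\ne0$.*

The proof is in Appendix B. It uses the fact that $\Phi_i$ is convex in $x$, while $\Phi_i^2$ is concave in $y=(x_j^2)_j$. Convexity provides a tangent linear game that attains $r$. Concavity makes the test $r\ge\lambda$ a convex feasibility problem, and gives the dual formula

$$
r=\inf_{w>0}\ \max_{x\ge0,\,x\ne0}\frac{\|\Phi(x)\|_w}{\|x\|_w}.\tag{8}
$$

Both earlier tests are upper bounds on $r$. Taking $w=\mathbf 1$ in (8) and using the triangle inequality bounds $r$ by the left side of (2). The test of Mahrous & Di Pietro (2026), applied to (4) with the pairwise constants implied by Assumptions 2.1 and 2.2, is $\chi(\Gamma)<1$, where
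$$\Gamma_{ij}=\big(\rho_iA_{ij}+g_i\sqrt{P_{ij}}\big)/\tau_i .$$
Since $\Phi(x)\le\Gamma x$, we have $r\le\chi(\Gamma)$. The gap arises because $\Gamma$ lets each neighbor use the whole sensitivity budget of a population, whereas Assumption 2.2 makes the neighbors share it.

The proofs for this subsection also apply when Assumption 2.2 is replaced by the pairwise bound $L_iW_1\le\sum_ja_{ij}\|\theta_j-\delta_j\|$, with $S_i(x)=\sum_ja_{ij}x_j$. Then $\Phi$ is linear, and we recover the spectral threshold of Mahrous & Di Pietro.

**Optimal Rate per Deployment.** RRM becomes slow under strong cooperation, since each deployment is followed by only one exchange of models. In *joint retraining*, the scheme of Narang et al. (2022), the agents instead compute the equilibrium $\mathcal T_*(\theta^t)$ of the game whose distributions are frozen at $\mathcal D_i(\theta^t)$, and then deploy it. The next theorem identifies its rate and shows that this rate is optimal.

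**Theorem 3.4.** *Suppose $r<1$. Then $K^{-1}$ exists and is nonnegative, and $r_*:=r(K^{-1}S)$ satisfies $r_*\le r$. Furthermore:*

*(i) The map $\mathcal T_*$ is well defined. For each $\lambda>r_*$ there is $w>0$ such that, in every game in $\mathcal C$, joint retraining satisfies $\|\theta^t-\theta^{\rm pse}\|_w\le\lambda^t\|\theta^0-\theta^{\rm pse}\|_w$.*

*(ii) Consider any deterministic method that knows the parameters and losses, adaptively deploys $\theta^0,\dots,\theta^{t-1}$, observes all induced distributions exactly, and outputs $\theta^t$. If $p\ge(n+1)(t+1)$, there is a game in $\mathcal C$ with $\theta^{\rm pse}\neq0$ such that, for every $w>0$,*

$$
\|\theta^t-\theta^{\rm pse}\|_w\ge\sqrt{1-r_*^2}\;r_*^t\,\|\theta^{\rm pse}\|_w.\tag{9}
$$

The proof is in Appendix C.

**Stochastic Algorithm for PSE.** The stochastic gradient greedy deployment (SG-GD) algorithm of Wang et al. (2023) draws fresh samples $Z_i^{t+1}\sim\mathcal D_i(\theta^t)$ and sets

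$$
\theta_i^{t+1}=\theta_i^t-\gamma_{t+1}\Big(\nabla\ell_i(\theta_i^t;Z_i^{t+1})+\rho_i\sum_jA_{ij}(\theta_i^t-\theta_j^t)\Big).\tag{10}
$$

We keep their variance assumption.

**Assumption 3.5.** For all $\theta$, with $Z_i\sim\mathcal D_i(\theta)$,
$$\sum_i\mathbb E\|\nabla\ell_i(\theta_i;Z_i)-\mathbb E\nabla\ell_i(\theta_i;Z_i)\|^2\le\sigma_0^2+\sigma_1^2\|\theta-\theta^{\rm pse}\|^2.$$

**Theorem 3.6.** *Let $r<\lambda<1$. Take $w$ as in (7), scaled so that $\omega_i=w_i/\tau_i$ has maximum one. Put*
$$m=(1-\lambda)\min_i\tau_i,\qquad\kappa=1/\min_i\omega_i,\qquad\Lambda=2\max_i(L_i+\rho_i).$$
*Let $t_0\ge2(\Lambda^2+\kappa\sigma_1^2)/m^2$ and $\gamma_{t+1}=2/(m(t+t_0))$. In every game in $\mathcal C$ satisfying Assumption 3.5,*

$$
\mathbb E\|\theta^t-\theta^{\rm pse}\|^2\le\frac{\kappa\max\{t_0\|\theta^0-\theta^{\rm pse}\|^2,\ 4\sigma_0^2/m^2\}}{t+t_0}.\tag{11}
$$

The proof is in Appendix D. All agents use the same step size, and their parameters need not agree. The range $r<1$ cannot be enlarged, because a PSE need not exist outside it.

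### 3.2. Nash Equilibrium (NE)

For the NE we add the regularity and monotonicity hypotheses used by Wang et al. (2023, Assumptions 3.6 and 3.7).

**Assumption 3.7.** The gradient $H_i(a,\delta):=\nabla_{\delta_i}R_i(a,\delta)$ exists and is continuous in $\delta$. For all $\theta,\delta$,

$$
\sum_i\langle H_i(\theta_i,\theta)-H_i(\theta_i,\delta),\theta_i-\delta_i\rangle\ge0.\tag{12}
$$

Let $\mathcal C^{\rm ne}$ consist of the games in $\mathcal C$ that satisfy this assumption. Let $\mathcal I=\{i:\varepsilon_iP_{ii}>0\}$ be the set of agents that can influence their own population, and define
$$\mathcal E=\{(i,j)\in\mathcal I^2:i\ne j,\ P_{ij}>0\},\qquad\mathcal W=\{w\in\mathbb R_+^n:w_i\le w_j\text{ for all }(i,j)\in\mathcal E\}.$$
Thus weights in $\mathcal W$ do not increase in the direction of influence. Finally, set

$$
\widetilde S_i(x)=g_i\Big(4P_{ii}x_i^2+\sum_{j\ne i}P_{ij}x_j^2\Big)^{1/2},\qquad E_i(x)=x_i\big[(Kx)_i-\widetilde S_i(x)\big].\tag{13}
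$$

**Theorem 3.8.** *For every choice of parameters, the following are equivalent:*

*(a) there is $w\in\mathcal W$ such that*

$$
\sum_iw_iE_i(x)>0\quad\text{for all }x\in\mathbb R^n_+\setminus\{0\};\tag{14}
$$

*(b) every game in $\mathcal C^{\rm ne}$ has an NE;*

*(c) every game in $\mathcal C^{\rm ne}$ has at most one NE.*

*Under (a), we have $w>0$, and $(w_i\nabla_iF_i)_{i=1}^n$ is strongly monotone in every game in $\mathcal C^{\rm ne}$.*

The proof is in Appendix E. In the variables $(x_j^2)_j$ and $w$, testing (a) is a convex–concave saddle problem.

By Lemma A.1, the PSE condition $r<1$ has the same form as (14), with $S$ in place of $\widetilde S$ and $\mathbb R^n_+$ in place of $\mathcal W$. The NE therefore demands two more things: each agent's own influence counts twice inside the norm, and the weights must respect the population network.

For a 0/1 matrix $P$, the condition of Wang et al. (2023, Theorem 3.8) implies (14) with $w=\mathbf 1$, because $\widetilde S_i(x)\le S_i(x)+g_ix_i$. Their proof bounds two mixed-derivative terms separately, and ours combines them into one. For necessity, we turn the failure of (a) into a flow on $\mathcal G^{\mathtt P}$ and build a game from that flow.

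## 4. Case Studies

We now evaluate the thresholds on specific networks. Write $d_i=\sum_jP_{ij}$. Both propositions are proved in Appendix F.

### 4.1. Effects of the Population Network

**Proposition 4.1.**

*(i) If all $\rho_i=0$, then $r^2=\chi\big(\mathrm{Diag}(g_i^2/\mu_i^2)P\big)$.*

*(ii) Let the parameters be homogeneous, $P_{ii}=1$, and all row and column sums of $P$ equal $d$. Then $r<1$ if and only if $\eta<1/\sqrt d$. If $\rho=0$ or $A$ is doubly stochastic, the NE condition holds if and only if $\eta<1/\sqrt{d+3}$.*

*(iii) In Example 2.3 with $\rho=0$, the NE condition holds for $\eta<1/\sqrt{n+3}$ and fails for $\eta\ge2/\sqrt{n-1}$.*

For $P=\mathbf 1\mathbf 1^\top$, part (i) shows that the condition $\sum_ig_i^2/\mu_i^2<1$ of Narang et al. (2022, Theorem 2) is sharp. For homogeneous parameters, $\rho=0$ and a 0/1 matrix $P$ with unit diagonal, the three PSE tests allow $\eta$ up to the following values.

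| Population network | Condition (2) | $\chi(\Gamma)<1$ | Exact |
|---|---|---|---|
| General | $(\max_j\sum_iP_{ij})^{-1/2}$ | $\chi(P)^{-1}$ | $\chi(P)^{-1/2}$ |
| Complete | $n^{-1/2}$ | $n^{-1}$ | $n^{-1/2}$ |
| Hierarchy ($P_{ij}=1$ iff $j\le i$) | $n^{-1/2}$ | $1$ | $1$ |
| Star | $n^{-1/2}$ | $(1+\sqrt{n-1})^{-1}$ | $(1+\sqrt{n-1})^{-1/2}$ |

On the star, the exact threshold exceeds both tests by a factor of order $n^{1/4}$. By part (iii), it exceeds the NE threshold by the same order.

### 4.2. Effects of Cooperation

**Proposition 4.2.**

*(i) If $g_i\sqrt{d_i}<\mu_i$ for all $i$, then for every $A$ and $\rho$ we have $r<1$ and $r_*\le\max_ig_i\sqrt{d_i}/\mu_i$.*

*(ii) Let $A$ be irreducible with stationary distribution $\pi$, and let $\rho_i=\rho c_i$ for fixed $c_i>0$. As $\rho\to\infty$,*
$$r=1-\frac1\rho\sum_i\frac{\pi_i}{c_i}\big(\mu_i-g_i\sqrt{d_i}\big)+\mathcal O(\rho^{-2}).$$

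*(iii) If the parameters are homogeneous, $A$ is doubly stochastic and $P$ is symmetric, then $r^2\le(\rho+\mu\eta^2\chi(P))/(\rho+\mu)$. In particular, $r<1$ at $\rho=0$ implies $r<1$ at every $\rho$.*

*(iv) Let $\rho_i=\rho$, let $P$ be irreducible, and let $\varepsilon_iP_{ii}>0$ for all $i$. If $A$ is not doubly stochastic, the NE condition fails for all sufficiently large $\rho$.*

The condition in (i) is sharp up to equality. If $g_k\sqrt{d_k}>\mu_k$ for some $k$, then (ii) with small $c_k$ and large $\rho$ gives $r>1$ for any irreducible $A$. For $P=I$, doubly stochastic $A$ and $c=\mathbf 1$, part (ii) gives the limiting criterion $\sum_iL_i\varepsilon_i<\sum_i\mu_i$, which agrees with the consensus threshold of Li et al. (2022).

Wang et al. (2023) observed that asymmetric cooperation can destabilize the PSE. Proposition 4.2 quantifies this effect. In Example 2.3, the threshold moves from $(1+\sqrt{n-1})^{-1/2}$ at $\rho=0$ to $2/(\sqrt n+\sqrt2)$ as $\rho\to\infty$, and it never falls below $n^{-1/2}$.

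Symmetric cooperation can also be harmful. With the hierarchy as population network and a uniform complete agent network, the threshold moves from $1$ to $n/\sum_{i\le n}\sqrt i\sim3/(2\sqrt n)$. For the NE, part (iv) shows that strong unbalanced cooperation removes the guarantee however small the positive sensitivities are.

**Conclusions.** We have found the exact parameter regions in which the standard assumptions guarantee a PSE or an NE, together with the optimal deterministic rate per deployment for the PSE. Larger regions require further assumptions. For example, our counterexamples use unconstrained models, and those for the NE use a loss term that depends only on the sample, whose size the assumptions do not restrict.

## A. Auxiliary Lemmas

We use three standard facts about a nonnegative matrix $B$. It has a nonzero nonnegative eigenvector for the eigenvalue $\chi(B)$. Its diagonal entries are at most $\chi(B)$. If $Bx\ge\lambda x$ for a nonzero $x\ge0$, then $\chi(B)\ge\lambda$. Square roots of vectors are taken entrywise.

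**Lemma A.1.** *Let $\mathcal V\subseteq\mathbb R^n_+$ be a nonzero closed convex cone. Let $Q:\mathbb R^n_+\to\mathbb R^n$ be continuous and homogeneous of degree two. Suppose each $y\mapsto Q_i(\sqrt y)$ is convex, and $Q_j(e_i)\le0$ for $j\ne i$. Then exactly one of the following holds:*

*(a) some nonzero $x\ge0$ satisfies $w^\top Q(x)\le0$ for all $w\in\mathcal V$;*

*(b) some $w\in\mathcal V$ satisfies $w^\top Q(x)>0$ for all nonzero $x\ge0$.*

*Any $w$ as in (b) is positive, and $w^\top Q(x)\ge\beta\|x\|^2$ on $\mathbb R^n_+$ for some $\beta>0$.*

*Proof.* Let $\Delta$ be the probability simplex. The function $w^\top Q(\sqrt y)$ is continuous, linear in $w$ and convex in $y$. The minimax theorem gives
$$\min_{y\in\Delta}\max_{w\in\mathcal V\cap\Delta}w^\top Q(\sqrt y)=\max_{w\in\mathcal V\cap\Delta}\min_{y\in\Delta}w^\top Q(\sqrt y).$$
By homogeneity, (a) says that this value is nonpositive, and (b) says that it is positive. Under (b), compactness gives $\beta$, and $w_iQ_i(e_i)\ge w^\top Q(e_i)>0$ gives $w_i>0$. ∎

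Call $\Psi:\mathbb R^n_+\to\mathbb R^n_+$ a *gain map* if each coordinate is a finite sum of terms $(\sum_jc_jx_j^2)^{1/2}$ with $c\ge0$. Gain maps are continuous, order preserving and homogeneous of degree one. They include nonnegative linear maps, $S$, $\widetilde S$ and $\Phi$, and they are closed under left multiplication by nonnegative matrices. We define $r(\Psi)$ as in (6), where compactness ensures that the maximum is attained.

For a gain map, both $\Psi_i(\sqrt y)^2$ and $\sqrt{y_i}\,\Psi_i(\sqrt y)$ are concave in $y$. Indeed, each expands into a sum of geometric means of two nonnegative linear forms.

A nonnegative matrix $B$ is *tangent to $\Psi$ at $x$* if $Bx=\Psi(x)$ and $Bz\le\Psi(z)$ for all $z\ge0$.

**Lemma A.2.** *Let $\Psi$ be a gain map.*

*(i) Formula (8) holds for $\Psi$.*

*(ii) For every $v>0$, $\ \min_i\Psi_i(v)/v_i\le r(\Psi)\le\max_i\Psi_i(v)/v_i$.*

*(iii) A tangent matrix exists at every $x\ge0$. If $x\ne0$, $\Psi(x)\ge r(\Psi)x$, and $B$ is tangent at $x$, then $Bv=r(\Psi)v$ for some nonzero $v\ge0$.*

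*Proof.* (i) A vector attaining $r(\Psi)$ shows that the inner maximum in (8) is at least $r(\Psi)$ for every $w$. Conversely, let $\lambda>r(\Psi)$. Apply Lemma A.1 with $Q_i(x)=\lambda^2x_i^2-\Psi_i(x)^2$ and $\mathcal V=\mathbb R^n_+$. Alternative (a) would give $\Psi(x)\ge\lambda x$ with $x\neq0$, which is impossible. Hence some $w>0$ satisfies $\|\Psi(x)\|_w\le\lambda\|x\|_w$ for all $x\ge0$.

(ii) The lower bound follows from the definition. For the upper bound, scale a vector $x$ attaining $r(\Psi)$ so that $x\le v$ and $x_i=v_i$ for some $i$. Then $r(\Psi)v_i\le\Psi_i(x)\le\Psi_i(v)$.

(iii) Replace each term $(\sum_jc_jz_j^2)^{1/2}$ by the linear form $\sum_jc_jx_jz_j/(\sum_jc_jx_j^2)^{1/2}$, or by zero if the denominator vanishes. By Cauchy–Schwarz, this gives a tangent matrix. For the second claim, $Bx\ge r(\Psi)x$ gives $\chi(B)\ge r(\Psi)$. A Perron vector $v$ of $B$ satisfies $\Psi(v)\ge Bv=\chi(B)v$, which gives the reverse inequality. ∎

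**Lemma A.3.** *Let $N$ have nonnegative off-diagonal entries, and suppose $(K-N)x\le0$ for a nonzero $x\ge0$. Then, for some $s\in[0,1]$, the matrix $K-sN$ is singular and has nonnegative diagonal.*

*Proof.* Choose $c$ so large that $B_s=cI-K+sN$ is nonnegative for all $s\in[0,1]$. Since $K\mathbf 1=\mu\ge0$, the row sums of $B_0$ are at most $c$, so $\chi(B_0)\le c$. Since $B_1x\ge cx$, we have $\chi(B_1)\ge c$. By continuity, $\chi(B_s)=c$ for some $s$. Then $c$ is an eigenvalue of $B_s$ and bounds its diagonal entries. ∎

Finally, put $J_i(a,\delta)=\nabla_aR_i(a,\delta)$. In every game in $\mathcal C$, this map is $\mu_i$-strongly monotone and $L_i$-Lipschitz in $a$. Integrating Assumption 2.1 over a coupling of $\mathcal D_i(\delta)$ and $\mathcal D_i(\delta')$, and taking the infimum over couplings, gives

$$
\|J_i(a,\delta)-J_i(a,\delta')\|\le S_i(|\delta-\delta'|).\tag{15}
$$

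## B. Proof of Theorem 3.3

**Sufficiency.** Let $T_i(\xi,\delta)$ minimize the $\tau_i$-strongly convex function $R_i(a,\delta)+\frac{\rho_i}2\sum_jA_{ij}\|a-\xi_j\|^2$. It is the solution $a$ of
$$J_i(a,\delta)+\rho_ia=\rho_i\sum_jA_{ij}\xi_j.$$
Subtract two such equations and take the inner product with the difference of their solutions. Strong monotonicity and (15) give

$$
\tau_i\|T_i(\xi,\delta)-T_i(\xi',\delta')\|\le\rho_i(A|\xi-\xi'|)_i+S_i(|\delta-\delta'|).\tag{16}
$$

Since $\mathcal T(\theta)=T(\theta,\theta)$, we obtain $|\mathcal T(\theta)-\mathcal T(\delta)|\le\Phi(|\theta-\delta|)$. Lemma A.2(i) now proves (7). If $r<1$, choose $\lambda\in(r,1)$. Banach's theorem gives (b), (c) and (d). Also, (d) always implies (b), since $\mathcal T$ is continuous.

**A family of linear games.** Let $U$ be tangent to $S$ at some point, let $Q\in\mathbb R^{p\times p}$ satisfy $\|Q\|_2\le1$, and let $b_i\in\mathbb R^p$. Define

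$$
\ell_i(a;Z)=\frac{\mu_i}2\|a\|^2-L_i\langle a,Z\rangle,\qquad\mathcal D_i(\theta)=\text{point mass at }\frac1{L_i}\Big(b_i+\sum_jU_{ij}Q\theta_j\Big).\tag{17}
$$

Assumption 2.1 holds because $\mu_i\le L_i$. Assumption 2.2 holds because
$$L_iW_1(\mathcal D_i(\theta),\mathcal D_i(\delta))\le(U|\theta-\delta|)_i\le S_i(|\theta-\delta|).$$
So the game lies in $\mathcal C$. Its PSEs are the solutions of

$$
\sum_jK_{ij}\theta_j=b_i+\sum_jU_{ij}Q\theta_j,\qquad i=1,\dots,n.\tag{18}
$$

**Necessity.** Choose a nonzero $x\ge0$ with $\Phi(x)\ge rx$, and let $U$ be tangent to $S$ at $x$. If $r\ge1$, then $(K-U)x\le0$. Lemma A.3 gives $s\in[0,1]$ such that $K-sU$ is singular. Take $p=1$ and $Q=s$. Then (18) has no solution when $b$ is outside the range of $K-sU$, and infinitely many when $b=0$. Hence (b), (c) and (d) all fail.

**Attainment of the rate.** For any value of $r$, take $U$ as in the preceding paragraph, with $p=1$, $Q=1$ and $b=0$. RRM is then multiplication by $B=\mathrm{Diag}(\tau)^{-1}(\mathrm{Diag}(\rho)A+U)$, which is tangent to $\Phi$ at $x$. Take for $\theta^0$ the eigenvector from Lemma A.2(iii). ∎

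## C. Proof of Theorem 3.4

Put $B_0=\mathrm{Diag}(\rho/\tau)A$. Since $B_0x\le\Phi(x)$ for $x\ge0$, we have $\chi(B_0)\le r<1$. Hence $K^{-1}=\sum_{k\ge0}B_0^k\,\mathrm{Diag}(\tau)^{-1}\ge0$, and $\Psi=K^{-1}S$ is a gain map.

Choose a nonzero $x\ge0$ with $\Psi(x)\ge r_*x$. To prove $r_*\le r$, assume $r_*>0$, and put $\alpha=\min\{r_*,1\}$ and $z=\Psi(x)\ge\alpha x$. Then $z\ne0$ and $S(z)\ge\alpha S(x)=\alpha Kz$. It follows that
$$\Phi(z)\ge\alpha z+(1-\alpha)B_0z\ge\alpha z.$$
Thus $\alpha\le r<1$, so $r_*=\alpha\le r$.

**(i)** A frozen game has zero sensitivities, so its Perron root is $\chi(B_0)<1$. By Theorem 3.3, it has a unique equilibrium $\mathcal T_*(\delta)=T(\mathcal T_*(\delta),\delta)$. In particular, $\mathcal T_*(\theta^{\rm pse})=\theta^{\rm pse}$.

For $z=|\mathcal T_*(\theta)-\mathcal T_*(\delta)|$, inequality (16) gives $Kz\le S(|\theta-\delta|)$. Hence $z\le\Psi(|\theta-\delta|)$, and Lemma A.2(i) proves the claim.

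**(ii)** Let $U$ be tangent to $S$ at $x$. Then $K^{-1}U$ is tangent to $\Psi$ at $x$, so Lemma A.2(iii) gives a nonzero $v\ge0$ with $Uv=r_*Kv$. We use the game (17) with
$$Q=\sum_{l=0}^{t-1}q_{l+1}q_l^\top,\qquad b_i=(Kv)_i\,q_0,$$
where the orthonormal vectors $q_0,\dots,q_t$ are chosen as the method runs.

After the method announces $\theta^k$, for $0\le k\le t$, choose a unit vector $q_k$ orthogonal to $q_0,\dots,q_{k-1}$ and to all blocks of $\theta^0,\dots,\theta^k$. This is possible because there are at most $t+n(t+1)<p$ constraints. Whatever later choices are made,
$$Q\theta_j^k=\sum_{l<k}q_{l+1}\langle q_l,\theta_j^k\rangle.$$
So the response to $\theta^k$ depends only on vectors already chosen, and all responses agree with the final game.

The vector $q=\sum_{l=0}^tr_*^lq_l$ satisfies $q=q_0+r_*Qq$. By (18), the unique PSE is $\theta_i^{\rm pse}=v_iq$. Since $\theta_i^t\perp q_t$,
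$$\|\theta_i^t-\theta_i^{\rm pse}\|\ge v_ir_*^t\ge\sqrt{1-r_*^2}\;r_*^t\,\|\theta_i^{\rm pse}\|.$$
Squaring and summing with weights $w_i$ proves (9). ∎

## D. Proof of Theorem 3.6

The mean direction in (10) is $V_i(\theta)=J_i(\theta_i,\theta)+\rho_i(\theta_i-\sum_jA_{ij}\theta_j)$, and $V(\theta^{\rm pse})=0$. With $x=|\theta-\delta|$, the properties of $J_i$ give
$$\langle V_i(\theta)-V_i(\delta),\theta_i-\delta_i\rangle\ge\tau_ix_i(x_i-\Phi_i(x)),$$
$$\|V_i(\theta)-V_i(\delta)\|\le(L_i+\rho_i)x_i+\tau_i\Phi_i(x).$$
The weights constructed for (7) satisfy $\|\Phi(x)\|_w\le\lambda\|x\|_w$. By Cauchy–Schwarz,
$$\sum_i\omega_i\langle V_i(\theta)-V_i(\delta),\theta_i-\delta_i\rangle\ge(1-\lambda)\|x\|_w^2\ge m\|x\|_\omega^2.$$
Also, $\sum_i\omega_i\tau_i^2\Phi_i(x)^2\le\tau_{\max}\|x\|_w^2\le\tau_{\max}^2\|x\|_\omega^2$, where $\tau_{\max}=\max_i\tau_i\le\Lambda/2$. Thus $V$ is $\Lambda$-Lipschitz in $\|\cdot\|_\omega$.

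Let $a_t=\mathbb E\|\theta^t-\theta^{\rm pse}\|_\omega^2$. The gradient noise has conditional mean zero, and $\|\cdot\|_\omega^2\le\|\cdot\|^2\le\kappa\|\cdot\|_\omega^2$. Expanding the square in (10), with $\gamma=\gamma_{t+1}$, yields
$$a_{t+1}\le\big(1-2m\gamma+(\Lambda^2+\kappa\sigma_1^2)\gamma^2\big)a_t+\sigma_0^2\gamma^2\le(1-m\gamma)a_t+\sigma_0^2\gamma^2.$$
The last step uses the choice of $t_0$.

Put $C=\max\{t_0a_0,4\sigma_0^2/m^2\}$ and $s=t+t_0\ge2$. If $a_t\le C/s$, then
$$a_{t+1}\le\Big(1-\frac2s\Big)\frac Cs+\frac C{s^2}=\frac{C(s-1)}{s^2}\le\frac C{s+1}.$$
Induction and the comparison of norms prove (11). ∎

## E. Proof of Theorem 3.8

The map $E$ in (13) satisfies the hypotheses of Lemma A.1. Indeed, $E_i(x)$ is $\tau_ix_i^2$ minus $x_i$ times a coordinate of a gain map, and it vanishes when $x_i=0$.

### E.1. Technical Results

Fix a game in $\mathcal C^{\rm ne}$. For $u\in\mathbb R^p$, let $\iota_iu$ be the profile whose $i$th block is $u$ and whose other blocks are zero. Write $R_i(a+z,\delta)-R_i(a,\delta)$ as a line integral of $J_i$, and differentiate in $\delta_i$. This gives

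$$
\langle H_i(a+z,\delta)-H_i(a,\delta),u\rangle=\lim_{t\downarrow0}\frac1t\int_0^1\langle J_i(a+sz,\delta+t\iota_iu)-J_i(a+sz,\delta),z\rangle\,ds.\tag{19}
$$

By (15), the quotients are bounded in absolute value by $g_i\sqrt{P_{ii}}\|u\|\|z\|$. Thus $H_i$ is Lipschitz in $a$, uniformly in $\delta$, and so it is jointly continuous. The chain rule gives the continuous map

$$
G_i(\theta):=\nabla_iF_i(\theta)=J_i(\theta_i,\theta)+H_i(\theta_i,\theta)+\rho_i\Big(\theta_i-\sum_jA_{ij}\theta_j\Big).\tag{20}
$$

**Lemma E.1.** *For every $w\in\mathcal W$ and all $\theta,\delta$,*
$$\sum_iw_i\langle H_i(\theta_i,\theta)-H_i(\theta_i,\delta),\theta_i-\delta_i\rangle\ge0.$$

*Proof.* By Assumption 2.2, $\mathcal D_i(\delta)$ depends only on the blocks $\delta_j$ with $\varepsilon_iP_{ij}>0$. In particular, $H_i=0$ for $i\notin\mathcal I$.

Fix $c\ge0$ and let $\Omega=\{i:w_i>c\}\cup\mathcal I^c$. If $i\in\Omega\cap\mathcal I$ and $P_{ij}>0$, then $j\in\Omega$ by the definition of $\mathcal W$. Let $\delta'$ agree with $\delta$ on $\Omega$ and with $\theta$ elsewhere. Then $H_i(\theta_i,\delta')=H_i(\theta_i,\delta)$ for $i\in\Omega$. Applying (12) to $\theta$ and $\delta'$ gives
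$$\sum_{i:\,w_i>c}\langle H_i(\theta_i,\theta)-H_i(\theta_i,\delta),\theta_i-\delta_i\rangle\ge0.$$
Integrate over $c\ge0$. ∎

**Lemma E.2.** *For every $w\in\mathcal W$ and all $\theta,\delta$,*

$$
\sum_iw_i\langle G_i(\theta)-G_i(\delta),\theta_i-\delta_i\rangle\ge w^\top E(|\theta-\delta|).\tag{21}
$$

*Proof. Step 1: smoothing.* Let $\varphi$ be a smooth, compactly supported probability density on $\mathbb R^{np}$. Replace $J_i(a,\delta)$ by $\int J_i(a-\xi_i,\delta-\xi)\varphi(\xi)\,d\xi$, do the same for $H_i$, and define $G$ by the right side of (20).

This averaging preserves strong monotonicity in $a$, the Lipschitz bounds including (15), and the inequality of Lemma E.1. It preserves (19) by dominated convergence. As the support of $\varphi$ shrinks to $0$, the smoothed $G$ converges pointwise to the original. It therefore suffices to prove (21) for the smoothed maps.

Put $\widehat J_i(z,\delta)=J_i(\delta_i+z,\delta)$. This is the convolution, in $\delta$, of a jointly Lipschitz function with $\varphi$. Its derivative in $\delta$ is the convolution with $\nabla\varphi$, and is therefore jointly Lipschitz. With $B_i=D_\delta\widehat J_i(0,\delta)$, we get

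$$
\widehat J_i(z,\delta+k)=\widehat J_i(z,\delta)+B_ik+\mathcal O\big(\|k\|(\|k\|+\|z\|)\big),\tag{22}
$$

where the constant does not depend on $z$, $\delta$ or $k$.

*Step 2: combining the mixed terms.* Let $h=\theta-\delta$ and $x=|h|$, and define
$$X_i=\langle J_i(\theta_i,\theta)-J_i(\theta_i,\delta),h_i\rangle,\qquad Y_i=\langle H_i(\theta_i,\delta)-H_i(\delta_i,\delta),h_i\rangle.$$
Strong monotonicity of $J_i(\cdot,\delta)$, Cauchy–Schwarz for the cooperation term, and Lemma E.1 give

$$
\sum_iw_i\langle G_i(\theta)-G_i(\delta),h_i\rangle\ge\sum_iw_i\big[x_i(Kx)_i+X_i+Y_i\big].\tag{23}
$$

Put $\zeta_i=\widehat J_i(0,\delta)-\widehat J_i(h_i,\delta)$. By (22),
$$X_i=\langle\widehat J_i(0,\delta+h)-\widehat J_i(h_i,\delta),h_i\rangle=\langle\zeta_i+B_ih,h_i\rangle+\mathcal O(\|h\|^3).$$
By (19) and (22),
$$
\begin{aligned}
Y_i&=\lim_{t\downarrow0}\frac1t\int_0^1\big\langle\widehat J_i((s-t)h_i,\delta+t\iota_ih_i)-\widehat J_i(sh_i,\delta),h_i\big\rangle\,ds\\
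&=\langle\zeta_i+B_i\iota_ih_i,h_i\rangle+\mathcal O(\|h\|^3).
\end{aligned}
$$
Here we used that $t^{-1}\int_0^1[f(s-t)-f(s)]\,ds\to f(0)-f(1)$ for continuous $f$.

Now let $k=(h+\iota_ih_i)/2$. Since $k_i=h_i$, we have $J_i(\theta_i,\delta+k)=\widehat J_i(0,\delta+k)$. Adding the two expansions and using (22) again gives
$$X_i+Y_i=2\langle J_i(\theta_i,\delta+k)-J_i(\theta_i,\delta),h_i\rangle+\mathcal O(\|h\|^3).$$
By (15), the main term is at least $-2x_iS_i(|k|)=-x_i\widetilde S_i(x)$. Hence (23) gives (21) up to an error $C\|h\|^3$, with $C$ independent of $\theta$ and $\delta$.

*Step 3: removing the error.* Divide the segment from $\delta$ to $\theta$ into $\nu$ equal pieces. Apply Step 2 to each piece, add the inequalities, and multiply by $\nu$. The left side telescopes. Since $E$ is homogeneous of degree two, we obtain (21) with error $C\|h\|^3/\nu$. Let $\nu\to\infty$. ∎

### E.2. Proving Theorem 3.8

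**Sufficiency.** Suppose (a) holds. By Lemmas A.1 and E.2, $w>0$ and $(w_iG_i)_i$ is strongly monotone. A continuous strongly monotone map on Euclidean space has exactly one zero (Facchinei & Pang, 2003, Theorem 2.3.3). Varying only the $i$th block shows that $F_i$ is strongly convex in $\theta_i$. Thus the zeros of $G$ are exactly the NEs, which proves (b) and (c).

**Necessity.** Suppose (a) fails.

*Step 1: a dual vector.* By Lemma A.1, some nonzero $x\ge0$ satisfies $w^\top E(x)\le0$ for all $w\in\mathcal W$. Choose such an $x$ with maximal support $\Sigma$. We claim that

$$
(i,j)\in\mathcal E\text{ and }j\in\Sigma\quad\Longrightarrow\quad i\in\Sigma.\tag{24}
$$

Otherwise $x_i=0$ and $\widetilde S_i(x)>0$. For small $t>0$, we then have
$$E_i(x+te_i)\le t\big(\tau_it-\widetilde S_i(x)\big)<0=E_i(x).$$
Every other coordinate of $E$ is nonincreasing in $x_i$. So $x+te_i$ satisfies the same inequalities and has larger support, a contradiction.

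*Step 2: a flow.* The cone $\mathcal W$ is defined by $w^\top e_i\ge0$ for all $i$ and $w^\top(e_j-e_i)\ge0$ for $(i,j)\in\mathcal E$. Farkas' lemma gives numbers $f_{ij}\ge0$ with

$$
E(x)+\sum_{(i,j)\in\mathcal E}f_{ij}(e_j-e_i)\le0.\tag{25}
$$

Add the coordinates of (25) outside $\Sigma$, where $E(x)$ vanishes. By (24), the result is $\sum_{i\in\Sigma,\,j\notin\Sigma}f_{ij}\le0$. So no flow passes between $\Sigma$ and its complement. We may also set $f_{ij}=0$ when both endpoints lie outside $\Sigma$, without violating (25). Thus $f$ is supported on $\Sigma^2$.

*Step 3: a monotone matrix.* Define
$$M=\sum_{(i,j):\,f_{ij}>0}f_{ij}\Big(\frac{e_ie_i^\top}{x_i^2}-\frac{2e_ie_j^\top}{x_ix_j}+\frac{e_je_j^\top}{x_j^2}\Big).$$
Its off-diagonal entries are nonpositive, and
$$z^\top Mz=\sum f_{ij}\Big(\frac{z_i}{x_i}-\frac{z_j}{x_j}\Big)^2\ge0,\qquad\mathrm{Diag}(x)Mx=\sum f_{ij}(e_j-e_i).$$
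We claim that $Kx-\widetilde S(x)+Mx\le0$. On $\Sigma$, this follows by dividing the $i$th coordinate of (25) by $x_i$. Outside $\Sigma$, it follows from $(Kx)_i\le0$ and $(Mx)_i=0$.

Let $\widetilde P$ be $P$ with its diagonal multiplied by four. Let $u_i\in\mathbb R_+^n$ be the unit vector in the direction of $(\widetilde P_{ij}^{1/2}x_j)_j$, or zero if that vector vanishes. Put $\widetilde U_{ij}=g_i\widetilde P_{ij}^{1/2}u_{ij}$, so that $\widetilde Ux=\widetilde S(x)$. Lemma A.3 applies to $N=\widetilde U-M$. It gives $s\in[0,1]$ such that $K-sN$ is singular with nonnegative diagonal.

*Step 4: the game.* Take $p=1$ and $b\in\mathbb R^n$. Let $\mathcal D_i(\delta)$ be the point mass at $Z^i(\delta)=(\varepsilon_i\sqrt{P_{ij}}\,\delta_j)_j\in\mathbb R^n$. Assumption 2.2 holds with equality.

Row $i$ of $M$ vanishes unless $i\in\mathcal I$, and its off-diagonal entries vanish unless $(i,j)\in\mathcal E$. Hence every $\delta_j$ with a nonzero coefficient below can be read from $Z^i(\delta)$, and there is a quadratic function $\psi_i$ such that
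$$\psi_i(Z^i(\delta))=\tfrac12M_{ii}\delta_i^2+\sum_{j\ne i}M_{ij}\delta_i\delta_j.$$
Define
$$\ell_i(a;Z)=\frac{\mu_i}2a^2-a\big(b_i+sL_i\langle u_i,Z\rangle\big)+s\psi_i(Z).$$
Assumption 2.1 holds because $\mu_i\le L_i$ and $s\|u_i\|\le1$. Also,
$$H_i(a,\delta)=-sg_i\sqrt{P_{ii}}\,u_{ii}\,a+s(M\delta)_i.$$
The left side of (12) therefore equals $s(\theta-\delta)^\top M(\theta-\delta)\ge0$, so the game lies in $\mathcal C^{\rm ne}$.

By (20), $G(\theta)=(K-sN)\theta-b$. Since the diagonal of $K-sN$ is nonnegative, each $F_i$ is convex in $\theta_i$. The NEs are thus exactly the solutions of the singular system $(K-sN)\theta=b$. There are none when $b$ is outside the range, and infinitely many when $b=0$. Both (b) and (c) fail. ∎

## F. Proofs for Section 4

### F.1. Proof of Proposition 4.1

(i) With $y=(x_j^2)_j$, the inequality $\Phi(x)\ge\lambda x$ becomes $\mathrm{Diag}(g_i^2/\mu_i^2)Py\ge\lambda^2y$. The largest feasible $\lambda^2$ is the spectral radius.

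(ii) We have $\Phi(\mathbf 1)=\frac{\rho+g\sqrt d}{\rho+\mu}\mathbf 1$, so Lemma A.2(ii) gives the PSE claim. For the NE, whenever the parameters are homogeneous and $P_{ii}=1$, Cauchy–Schwarz gives

$$
\sum_ix_i\widetilde S_i(x)\le g\Big(3+\max_j\sum_iP_{ij}\Big)^{1/2}\|x\|^2.\tag{26}
$$

If $\rho=0$ or $A$ is doubly stochastic, then $x^\top Kx\ge\mu\|x\|^2$. So $w=\mathbf 1$ satisfies (14) when $g\sqrt{d+3}<\mu$. Otherwise $E_i(\mathbf 1)=\mu-g\sqrt{d+3}\le0$ for every $i$, and no $w$ satisfies (14).

(iii) Sufficiency follows from (26). For the other direction, $\mathcal W$ contains only constant vectors. Take $x=\sqrt{n-1}$ at the hub and $x=1$ at the leaves. Keeping only the leaf terms of $\widetilde S$ gives
$$\sum_iE_i(x)\le2\mu(n-1)-g(n-1)^{3/2},$$
which is nonpositive when $\eta\ge2/\sqrt{n-1}$. ∎

### F.2. Proof of Proposition 4.2

(i) Each $\Phi_i(\mathbf 1)=(\rho_i+g_i\sqrt{d_i})/(\rho_i+\mu_i)$ is below one. With $\alpha=\max_ig_i\sqrt{d_i}/\mu_i$, we also have $S(\mathbf 1)\le\alpha K\mathbf 1$, and so $K^{-1}S(\mathbf 1)\le\alpha\mathbf 1$. Both claims follow from Lemma A.2(ii).

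(ii) Put $b_i=(g_i\sqrt{d_i}-\mu_i)/c_i$ and $\bar b=\pi^\top b$. Since $A$ is irreducible, the range of $I-A$ is $\pi^\perp$. Choose $z$ with $(I-A)z=b-\bar b\mathbf 1$, and put $v=\mathbf 1+z/\rho$, which is positive for large $\rho$. The identity $\Phi_i(v)=(Av)_i+(S_i(v)-\mu_i(Av)_i)/\tau_i$ and Lipschitz continuity of $S$ give
$$\Phi(v)=\mathbf 1+\frac{Az+b}{\rho}+\mathcal O(\rho^{-2})=\Big(1+\frac{\bar b}\rho\Big)v+\mathcal O(\rho^{-2}).$$
Now apply Lemma A.2(ii).

(iii) Let $x$ attain $r$, and put $y=(x_j^2)_j$. Jensen's inequality gives
$$r^2y_i\le\Phi_i(x)^2\le\frac{\rho(Ay)_i+\mu\eta^2(Py)_i}{\rho+\mu}.$$
Take Euclidean norms, and use $\|A\|_2=1$ and $\|P\|_2=\chi(P)$.

(iv) Here $\mathcal W$ contains only constant vectors. Let $z=A^\top\mathbf 1-\mathbf 1\ne0$ and $x=\mathbf 1+tz$. For a sufficiently small fixed $t>0$, we have $x>0$ and
$$x^\top(I-A)x=-t\|z\|^2+t^2z^\top(I-A)z<0.$$
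Therefore $\sum_iE_i(x)\le\sum_i\mu_ix_i^2+\rho\,x^\top(I-A)x<0$ for all sufficiently large $\rho$. ∎
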